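# A Memory–Measurement Tradeoff for Structurally-Subsampled Unitary Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the structurally-subsampled unitary matrices of Bajwa, Sayeed, and Nowak, each measurement is a randomly signed sum of $k$ consecutive rows of a $p\times p$ unitary matrix $\mathbf U$. We ask how many measurements could be saved by designing the system for $\mathbf U$, with arbitrary complex weights and arbitrary, possibly overlapping, windows of length $k$. Fix $\epsilon>0$, let $p$ be a power of two, and let $2\le S\le p^{1-\epsilon}$. We show that there is a Hadamard matrix, depending on these parameters and on $k$, for which every such design needs $\Omega(S\log p+S\log S\log(2+p/(kS)))$ measurements to have the restricted isometry property of order $S$ with a fixed parameter. In the original model, with at most one measurement per block, no generating sequence and no sampling set can then do better than order $S\log S\log\log p$. Conversely, windows of length comparable to $p/S$ allow $O(S\log p)$ measurements for every maximally incoherent $\mathbf U$. For $p^\epsilon\le S\le p^{1-\epsilon}$, the rate of Gaussian matrices is therefore attainable for all such $\mathbf U$ if and only if $k=\Omega(p/S)$.

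## I. INTRODUCTION

### A. Background

Compressive sensing seeks to recover a vector $\mathbf x\in\mathbb C^p$ with at most $S$ nonzero entries from $n\ll p$ linear measurements $\mathbf{Ax}$. The usual sufficient condition for stable recovery is the restricted isometry property (RIP) [2].

*Definition 1:* For $\delta\in(0,1)$, we write $\mathbf A\in RIP(S,\delta)$ if
$$(1-\delta)\|\mathbf x\|_2^2\le\|\mathbf{Ax}\|_2^2\le(1+\delta)\|\mathbf x\|_2^2$$
for every $S$-sparse $\mathbf x$. We denote by $\sigma_S(\mathbf A)$ the minimum of $\|\mathbf{Ax}\|_2$ over $S$-sparse unit vectors.

For fixed $\delta$, Gaussian matrices have the RIP with $O(S\log(ep/S))$ rows, which is the optimal order [3]. Many devices, however, see the signal only through a unitary transform $\mathbf U$, with coherence $\mu_{\mathbf U}=\sqrt p\max_{i,j}|u_{i,j}|$. Improving on [4], [5], Burstein, Iosevich, and Krause [6] proved that $O(S\log(2S)\log(2ep/S))$ random rows of $\mathbf U$ suffice when $\mu_{\mathbf U}=1$. Błasiok et al. [7] had shown that this many *random* rows of the Walsh matrix are necessary when $S$ and $p/S$ exceed a fixed power of $\log p$.

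### B. Row-Mixing Matrices with Finite Memory

Bajwa, Sayeed, and Nowak [1] studied devices that combine transform coefficients before sampling them. They divide the rows of $\mathbf U$ into $m=p/k$ consecutive blocks and sum each block with weights taken from a generating sequence. They then keep $n\le m$ of the sums and rescale them by a common factor. For a Rademacher sequence and a random sampling set, they prove the RIP with $O(\mu_{\mathbf U}^2S\log^3p\log^2S)$ rows. The random demodulator [8] is the case in which $n=m$ and $\mathbf U$ is a Fourier matrix.

This result might be improved by a better analysis, a better generating sequence, a better sampling set, or several mixers running in parallel. The following class includes all of these designs.

*Definition 2:* A matrix $\mathbf R\in\mathbb C^{n\times p}$ has *memory $k$* if the nonzero entries of each row lie in a window of $k$ consecutive columns.

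The entries are arbitrary, and windows may overlap or coincide. Every sensing matrix in [1, Theorem 1] equals $\mathbf{RU}$ for some $\mathbf R$ of memory $k$. Plain subsampling has memory $1$.

### C. Main Result

Throughout, $\log$ has base two, $[N]=\{1,\dots,N\}$, and a *Hadamard matrix* is a real orthogonal matrix with entries $\pm p^{-1/2}$. Its coherence is $1$, the smallest possible value.

*Theorem 1:* For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ with the following property. Let $p$ be a power of two, let $S$ and $k$ be integers with $2\le S\le p^{1-\epsilon}$ and $1\le k\le p$, and set
$$\Lambda=\log p+\log S\cdot\log\Big(2+\frac p{kS}\Big).$$
Then there is a $p\times p$ Hadamard matrix $\mathbf U$ such that, for every $n\ge1$ and every $\mathbf R\in\mathbb C^{n\times p}$ of memory $k$,
$$\sigma_S(\mathbf{RU})\le 18\cdot2^{-c_\epsilon S\Lambda/n}\,\frac{\|\mathbf R\|_F}{\sqrt p}.\tag{1}$$

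*Corollary 1:* Under the hypotheses of Theorem 1, let $\mathbf U$ be the matrix it provides. If $\mathbf R$ has memory $k$ and $\mathbf{RU}\in RIP(S,\delta)$, then
$$n\ge c_{\epsilon,\delta}\,S\Lambda.\tag{2}$$
If also $n\le p/k$, as in the model of [1], then
$$n\ge c'_{\epsilon,\delta}\,S\,(\log p+\log S\log\log p).\tag{3}$$

*Proof:* The RIP gives $\sigma_S(\mathbf{RU})^2\ge1-\delta$ and $\|\mathbf R\|_F^2=\|\mathbf{RU}\|_F^2\le(1+\delta)p$, so (1) implies (2). If $n\le p/k$, then $p/(kS)\ge n/S\ge c_{\epsilon,\delta}\log p$. Substituting this into (2) gives (3). ∎

*Remark 1:* The matrix $\mathbf R$ is chosen after $\mathbf U$ and may depend on it in any way. Moreover, (1) assumes no upper isometry bound. It produces a sparse signal whose measurements are small compared with the root-mean-square column norm, so it limits the noise robustness of every decoder.

*Remark 2:* Section III shows that (2) has the right order when $k\le(p/S)^{1-\epsilon}$ and when $k=\Omega(p/S)$. The main difficulty lies in between, where the windows are long enough to cover every row of $\mathbf U$. No signal can then hide in unobserved rows, and we must force cancellation inside the measurements for every choice of weights.

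### D. Organization

Section II proves Theorem 1. Section III proves an upper bound and determines the memory needed for the Gaussian rate at polynomial sparsity. Section IV discusses limitations and earlier work. Two lemmas are proved in the Appendix.

## II. PROOF OF THE MAIN RESULT

We first define a family of Hadamard matrices indexed by permutations. We then choose the permutations in two ways, one for short windows and one for long windows. A volume argument supplies the term $\log p$ in $\Lambda$.

By homogeneity, we assume throughout this section that $\|\mathbf R\|_F^2=p$. Some column of $\mathbf{RU}$ then has norm at most one, so
$$\sigma_S(\mathbf{RU})\le1.\tag{4}$$

Let $s,t\ge1$ be integers, and put
$$\Gamma=\mathbb F_2^{s+t},\qquad h=2^t,\qquad M=|\Gamma|=2^sh.$$
A *flat* is a $t$-dimensional affine subspace of $\Gamma$. Let $\mathbf H_N$ be the orthogonal Walsh matrix of order $N$, so that $H_M(i,\xi)=M^{-1/2}(-1)^{\langle i,\xi\rangle}$.

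Suppose that $p=Mqb$, where $q$ and $b$ are powers of two and $b\ge k$. For $\kappa\in[q]$ and $i\in\Gamma$, let $\phi_\kappa$ be a permutation of $\Gamma$ and $\pi_{i,\kappa}$ a permutation of $[b]$. Index rows and columns by $\Gamma\times[q]\times[b]$, order the rows lexicographically, and define
$$U_{(i,j,u),(\xi,\kappa,e)}=H_M(\phi_\kappa(i),\xi)\,H_q(j,\kappa)\,H_b(u,\pi_{i,\kappa}(e)).\tag{5}$$
This is a twisted tensor product of the type used by Diţă [9]. In the inner product of two columns, summing over $j$ forces $\kappa=\kappa'$, summing over $u$ then forces $e=e'$, and summing over $i$ forces $\xi=\xi'$. Thus $\mathbf U$ is a Hadamard matrix.

We call the $b$ consecutive rows indexed by $(i,j,\cdot)$ the *block* $(i,j)$. Every window of $\mathbf R$ meets at most two blocks.

For a flat $V$, the unit vector $h^{-1/2}\mathbf H_M^{\mathsf T}\mathbf 1_V$ has $2^s$ nonzero entries. Place it in the coordinates $(\cdot,\kappa,e)$, with zeros elsewhere, and call the result $\mathbf x_{V,\kappa,e}$. If $\mathbf v_1,\dots,\mathbf v_b$ are the columns of $\mathbf H_b$, then block $(i,j)$ of its transform is
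$$(\mathbf{Ux}_{V,\kappa,e})_{i,j}=h^{-1/2}\,\mathbf 1_V(\phi_\kappa(i))\,H_q(j,\kappa)\,\mathbf v_{\pi_{i,\kappa}(e)}.\tag{6}$$

First, we treat short windows, which leave most blocks unobserved. This step uses the subspace obstruction of [7], with independent relabelings to handle every sampling set.

*Lemma 1:* Let $s\ge8$, $q=16h^3$, and $\lambda=\min\{st/8,h\}$. There are permutations $\phi_1,\dots,\phi_q$ such that, for every $T\subset\Gamma$ with $|T|\le\lambda2^s/4$, some $\phi_\kappa(T)$ is disjoint from some flat.

*Proof:* See Appendix A. ∎

Use these permutations in (5), with any $\pi_{i,\kappa}$. Let $T$ consist of those $i$ for which some window meets a block $(i,j)$. Then $|T|\le2n$. If $n\le\lambda2^s/8$, Lemma 1 and (6) give a $2^s$-sparse unit vector in the kernel of $\mathbf{RU}$. Together with (4), this shows that for every $n$,
$$\sigma_{2^s}(\mathbf{RU})\le2\cdot2^{-\lambda2^s/(8n)}.\tag{7}$$

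Second, we treat long windows. A small number of measurements must nearly confuse many pairs of the vectors $\mathbf v_e$. We will choose the $\pi_{i,\kappa}$ so that, whichever pairs are confused, they line up along an entire flat. The tool is the container theorem of Saxton and Thomason [10, Corollary 3.6]. We use the following consequence, with the explicit constants recorded in [11].

*Theorem 2 (Saxton–Thomason):* Let $\mathcal H$ be an $h$-uniform hypergraph on $M$ vertices with average degree $d>0$. Let $\Delta_j$ be the largest number of edges containing $j$ given vertices. Suppose that $0<\zeta<1/2$, $0<\tau<1/(200\,h\,h!^2)$, and
$$2^{\binom h2}\sum_{j=2}^h\frac{\Delta_j}{d\,\tau^{j-1}}\le\frac{\zeta}{12\,h!}.$$
Then there is a family $\mathcal C$ of vertex sets such that every set containing no edge lies in a member of $\mathcal C$, each member contains at most a fraction $\zeta$ of the edges, and
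$$\ln|\mathcal C|\le1000\,h\,h!^3\,M\tau\log(1/\zeta)\log(1/\tau).$$

*Lemma 2:* Let $t\ge4$ and $s\ge h^4$. Put $\theta=st/h$ and $\alpha=2^{-\theta/(5h)}$. There is a family $\mathcal C$ of at most $\exp(2^{-\theta/4}M)$ subsets of $\Gamma$, each of size at most $\alpha M$, such that every set containing no flat lies in a member of $\mathcal C$.

*Proof:* Consider the regular hypergraph whose edges are the flats. Any $j$ distinct points span an affine subspace of dimension $a\ge\log j$. If $a>t$, no flat contains them. Otherwise, among the flats through one of the points, the fraction containing them all is
$$\prod_{l=0}^{a-1}\frac{2^t-2^l}{2^{s+t}-2^l}\le2^{-sa}.\tag{8}$$
By concavity, $\log j\ge(j-1)t/h$ for $1\le j\le h$. Hence $\Delta_j/d\le2^{-\theta(j-1)}$.

Take $\tau=2^{-\theta/2}$ and $\zeta=2^{-\theta/4}$. The sum in Theorem 2 is at most $2\tau$. Since $h\ge16$ and $\theta\ge4h^3$, each of the numbers
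$$200\,h\,h!^2,\qquad24\,h!\,2^{\binom h2},\qquad1000\,h\,h!^3,\qquad\theta^2$$
is at most $2^{\theta/8}$. Theorem 2 therefore applies and gives $\ln|\mathcal C|\le2^{-\theta/4}M$.

Let $C\in\mathcal C$, and choose $y,y_1,\dots,y_t\in\Gamma$ independently and uniformly. By $t$ applications of the Cauchy–Schwarz inequality, $y+\operatorname{span}(y_1,\dots,y_t)$ lies in $C$ with probability at least $(|C|/M)^h$. The vectors $y_l$ are linearly dependent with probability at most $h/M=2^{-s}$. Conditioned on their linear independence, this affine subspace is a uniformly random flat. Since $\theta\le s$, we obtain
$$(|C|/M)^h\le\zeta+2^{-s}\le2^{-\theta/5}.\qquad∎$$

The next lemma is the core of the construction. A *matching* on $[K]$ is a collection of disjoint two-element subsets of $[K]$.

*Lemma 3:* In the setting of Lemma 2, let $q=128h$ and $K=2^\ell$, where $\ell$ is an integer with $4\le\ell\le\theta/4$. There are permutations $\pi_{i,\kappa}$ of $[K]$ with the following property. Let $(\mathcal M_i)_{i\in\Gamma}$ be any matchings on $[K]$, at least $M/2$ of which have at least $K/8$ pairs. Then there are an index $\kappa\in[q]$, a pair $P\subset[K]$, and a flat $V$ such that
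$$\pi_{i,\kappa}(P)\in\mathcal M_i\quad\text{for all }i\in V.\tag{9}$$

*Proof:* Choose all the permutations independently and uniformly. Fix the matchings and one index $\kappa$. For each pair $P$, let
$$Y_P=\{i\in\Gamma:\pi_{i,\kappa}(P)\in\mathcal M_i\}.$$
Say that $\kappa$ *fails* if no $Y_P$ contains a flat. In that event there are sets $C_P\in\mathcal C$ with $Y_P\subset C_P$ for every $P$. Since $K\le2^{\theta/4}$, the number of possible families $(C_P)$ is at most
$$\exp\Big(\tbinom K2\,2^{-\theta/4}M\Big)\le2^{KM}.$$

Fix one such family, and put $G_i=\{P:i\in C_P\}$. The inclusions $Y_P\subset C_P$ say that $\pi_{i,\kappa}^{-1}(\mathcal M_i)\subset G_i$ for all $i$. We have $\sum_i|G_i|\le\alpha MK^2/2$. Hence at least $M/4$ indices $i$ satisfy both $|G_i|\le2\alpha K^2$ and $|\mathcal M_i|\ge K/8$.

For such an $i$, reveal the preimages of $K/8$ pairs of $\mathcal M_i$ one at a time. Each is conditionally uniform on a set of at least $\binom{3K/4}2\ge K^2/8$ pairs. All of them lie in $G_i$ with probability at most $(16\alpha)^{K/8}$. By independence over $i$ and a union bound over $(C_P)$,
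$$\Pr(\kappa\text{ fails})\le2^{KM}(16\alpha)^{KM/32}=2^{KM\left(\frac98-\frac{\theta}{160h}\right)}\le2^{-\frac{\theta KM}{320h}},$$
where we used $\theta/h\ge h^2t\ge1024$.

The $q=128h$ indices fail independently, so all fail with probability at most $2^{-2\theta KM/5}$. There are at most $K^{KM}\le2^{\theta KM/4}$ families of matchings. Since $1/4<2/5$, some choice of permutations works for all of them. ∎

*Lemma 4:* Take $s,t,q,\ell$ as in Lemma 3, and suppose that $p=Mqb$ with $b\ge\max\{k,K\}$. There is a matrix $\mathbf U$ of the form (5) such that every $\mathbf R\in\mathbb C^{n\times p}$ of memory $k$ with $\|\mathbf R\|_F^2=p$ satisfies
$$\sigma_{2^{s+1}}(\mathbf{RU})\le18\cdot2^{-M\ell/(32n)}.\tag{10}$$

*Proof:* Let every $\phi_\kappa$ be the identity. Divide $[b]$ into groups of size $K$, and let $\pi_{i,\kappa}$ act on each group by the permutation from Lemma 3.

Let $\mathbf R_{i,j}$ consist of the $b$ columns of $\mathbf R$ that multiply block $(i,j)$, with zero rows deleted. Let $r_i$ be the total number of rows in $\mathbf R_{i,1},\dots,\mathbf R_{i,q}$. Since a window meets at most two blocks, every $\mathbf y\in\mathbb C^p$ satisfies
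$$\|\mathbf{Ry}\|_2^2\le2\sum_{i,j}\|\mathbf R_{i,j}\mathbf y_{i,j}\|_2^2,\tag{11}$$
and $\sum_ir_i\le2n$. Define
$$\mathbf z_{i,e}=q^{-1/2}(\mathbf R_{i,j}\mathbf v_e)_{j\in[q]}\in\mathbb C^{r_i}.$$
These vectors do not depend on $\kappa$, so the designer must use the same ones against all $q$ families of permutations.

We have $\sum_{i,e}\|\mathbf z_{i,e}\|_2^2=p/q=Mb$. Thus one of the groups, which we identify with $[K]$, satisfies $\sum_i\sum_{e\in[K]}\|\mathbf z_{i,e}\|_2^2\le MK$. By Markov's inequality, at least $M/2$ indices $i$ satisfy
$$r_i\le8n/M\qquad\text{and}\qquad\sum_{e\in[K]}\|\mathbf z_{i,e}\|_2^2\le4K.\tag{12}$$
For each such $i$, at least $K/2$ indices $e\in[K]$ have $\|\mathbf z_{i,e}\|_2\le3$.

Set $\eta=9(K/4)^{-M/(16n)}$. Since $\ell-2\ge\ell/2$, it suffices to prove $\sigma_{2^{s+1}}(\mathbf{RU})\le2\eta$. By (4), we may assume $\eta\le3$.

For $i$ satisfying (12), the ball of radius $3$ in $\mathbb C^{r_i}$ can be partitioned into at most
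$$(1+6/\eta)^{2r_i}\le(9/\eta)^{16n/M}=K/4$$
cells of diameter at most $2\eta$. Pair up indices $e$ whose vectors lie in the same cell. At most one index per cell is left over, so we obtain a matching $\mathcal M_i$ with at least $K/8$ pairs. For all other $i$, let $\mathcal M_i$ be empty.

Lemma 3 now gives $\kappa$, $P=\{e,e'\}$, and $V$ satisfying (9). The vector
$$\mathbf x=(\mathbf x_{V,\kappa,e}-\mathbf x_{V,\kappa,e'})/\sqrt2$$
is a $2^{s+1}$-sparse unit vector. By (6) and (11),
$$\|\mathbf{RUx}\|_2^2\le\frac1h\sum_{i\in V}\big\|\mathbf z_{i,\pi_{i,\kappa}(e)}-\mathbf z_{i,\pi_{i,\kappa}(e')}\big\|_2^2\le4\eta^2.\qquad∎$$

Finally, we need a version of the standard packing bound (cf. [3, Chapter 10]).

*Lemma 5:* If $\mathbf A\in\mathbb C^{n\times p}$, $\|\mathbf A\|_F^2=p$, and $2\le S\le p/2$, then
$$\sigma_S(\mathbf A)\le6\,\big(p/(2S)\big)^{-S/(12n)}.$$

*Proof:* Let $w=\lfloor S/2\rfloor\ge S/3$. Consider all vectors with exactly $w$ nonzero entries, each equal to $\pm w^{-1/2}$. The average of $\|\mathbf{Ax}\|_2^2$ over them is $1$, so at least half satisfy $\|\mathbf{Ax}\|_2\le\sqrt2$. The fraction sharing more than $w/2$ support positions with a given one is at most $2^w(w/p)^{w/2}$.

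Greedy selection therefore gives $N\ge\frac12(p/(2S))^{w/2}$ such vectors at mutual distance at least $1$, whose images lie in the ball of radius $\sqrt2$. The images are $\sigma$-separated, where $\sigma=\sigma_S(\mathbf A)\le1$. If $\sigma>0$, comparing volumes gives $N\le(1+2\sqrt2/\sigma)^{2n}\le(4/\sigma)^{2n}$, and the claim follows. ∎

*Proof of Theorem 1:* By (4), we may assume that $p$ is large in terms of $\epsilon$. Then $p/(2S)\ge p^{\epsilon/2}$, and Lemma 5 gives, for every unitary $\mathbf U$,
$$\sigma_S(\mathbf{RU})\le6\cdot2^{-\epsilon S\log p/(24n)}.\tag{13}$$

Put $\beta=p/(kS)$. If $\beta<2^{160}$, or if $S$ is bounded in terms of $\epsilon$, then $\Lambda=O_\epsilon(\log p)$ and (13) suffices. Otherwise set
$$s=\lfloor\log S\rfloor-1,\qquad t_1=\lfloor\tfrac15\log\beta\rfloor\ge32.$$
Then $S/4<2^s\le S/2$, and $s$ is as large as we wish in terms of $\epsilon$.

*Case 1: $2^{t_1}\ge s^2$.* Take $t=t_1$ and $q=16h^3$. Since $16h^4\le h^5\le\beta$, we have $b=p/(Mq)\ge k$. Also $h\ge\max\{s^2,t^2\}\ge st$, so $\lambda=st/8$ in (7).

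*Case 2: $2^{t_1}<s^2$.* Take $t=\lfloor t_1/8\rfloor\ge4$ and $q=128h$. Then $128h^2\le h^4\le\min\{s,\beta\}$, so
$$b=\frac p{Mq}\ge\frac p{h^4S}\ge\max\Big\{k,\frac{2^{\epsilon s}}s\Big\}.$$
Let $\ell=\lfloor\epsilon\theta/4\rfloor$. Since $s^{3/4}\le\theta\le s$ and $s$ is large, we have $\ell\ge\max\{4,\epsilon\theta/8\}$ and $2^\ell\le b$. Lemma 4 applies, with $M\ell\ge\epsilon2^sst/8$.

In both cases $t$ is at least an absolute constant times $\log(2+\beta)$. Hence (7) or (10) gives a Hadamard matrix for which
$$\sigma_S(\mathbf{RU})\le18\cdot2^{-c\,\epsilon S\log S\log(2+\beta)/n}$$
for every normalized $\mathbf R$ of memory $k$, with $c>0$ absolute. The geometric mean of this bound and (13) gives (1). ∎

## III. APPLICATION: THE MEMORY NEEDED FOR THE GAUSSIAN RATE

### A. Problem Setup

Fix $\delta\in(0,1)$, and let $p$ be a power of two. Let $n^*(p,S,k)$ be the least $n$ with the following property: for every $p\times p$ unitary $\mathbf U$ with $\mu_{\mathbf U}=1$, some $n\times p$ matrix $\mathbf R$ of memory $k$ satisfies $\mathbf{RU}\in RIP(S,\delta)$. We ask how large $k$ must be for $n^*$ to match the rate of Gaussian matrices.

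For short memory, the relevant upper bound is known.

*Theorem 3 (Burstein–Iosevich–Krause [6, Theorem 1.6]):* Let $\mu_{\mathbf U}=1$ and $0<\delta<1/4$. If
$$C_\delta S\log(2S)\log(2ep/S)\le n\le p/2,$$
then $n$ uniformly chosen distinct rows of $\mathbf U$, scaled by $\sqrt{p/n}$, form a matrix in $RIP(S,\delta)$ with probability $1-O_\delta(1/p)$.

Keeping all $p$ rows when $p$ is small or this range is empty, we get $n^*=O_\delta(S\log S\log p)$ for every $k$ and every $S\ge2$.

### B. The Critical Memory

For long memory, we take several Gaussian measurements of each block. Below, $C$ and $c$ denote positive absolute constants.

*Theorem 4:* Let $p=mk\ge2$, $1\le S\le p$, and $\delta\in(0,1)$, and let $\mathbf U$ be any $p\times p$ unitary matrix. Let $\mathbf R=r^{-1/2}\operatorname{diag}(\mathbf G_1,\dots,\mathbf G_m)$, where the $\mathbf G_i$ are independent $r\times k$ real standard Gaussian matrices. If
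$$n=rm\ge C\delta^{-2}\big(\mu_{\mathbf U}^2S\log p+m\log(2m)\big),\tag{14}$$
then $\mathbf{RU}\in RIP(S,\delta)$ with probability at least $1-\exp(-c\delta^2r)$.

For the proof, define
$$\mathcal T=\{\operatorname{Re}(\mathbf{Ux}):\mathbf x\in\mathbb C^p,\ \|\mathbf x\|_2\le1,\ \|\mathbf x\|_0\le S\},$$
and write $\mathbf y_i\in\mathbb R^k$ for the $i$-th block of $\mathbf y\in\mathcal T$. We need two lemmas.

*Lemma 6:* Let $\mathbf g_1,\dots,\mathbf g_m$ be independent standard Gaussian vectors in $\mathbb R^k$, and let $Z=\max_{\mathbf y\in\mathcal T}\big(\sum_i\langle\mathbf g_i,\mathbf y_i\rangle^2\big)^{1/2}$. Then
$$\mathbb EZ\le C\sqrt{\log(2m)}+C\mu_{\mathbf U}\sqrt{(S\log p)/m}.$$

*Proof:* See Appendix B. ∎

*Lemma 7 (Slepian–Gordon [13]):* Let $X_{y,w}$ and $Y_{y,w}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\mathbb EY_{y,w}Y_{y',w'}\ge\mathbb EX_{y,w}X_{y',w'}$, with equality when $y=y'$. Then, for every continuous function $\psi$,
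$$\mathbb E\max_y\max_w\,(Y_{y,w}-\psi(y))\le\mathbb E\max_y\max_w\,(X_{y,w}-\psi(y)),$$
$$\mathbb E\min_y\max_w\,(Y_{y,w}-\psi(y))\ge\mathbb E\min_y\max_w\,(X_{y,w}-\psi(y)).$$

*Proof of Theorem 4:* Let $\omega_i\in\mathbb R$, $\mathbf f_i\in\mathbb R^r$, and $\mathbf g_i\in\mathbb R^k$ be standard Gaussian, independent of each other and of $\mathbf R$. For $\mathbf y\in\mathcal T$ and $\mathbf w=(\mathbf w_1,\dots,\mathbf w_m)$ in the unit ball of $\mathbb R^{rm}$, put
$$Y_{\mathbf y,\mathbf w}=\sum_i\langle\mathbf w_i,\mathbf G_i\mathbf y_i\rangle+\sum_i\omega_i\|\mathbf w_i\|_2\|\mathbf y_i\|_2,$$
$$X_{\mathbf y,\mathbf w}=\sum_i\|\mathbf y_i\|_2\langle\mathbf f_i,\mathbf w_i\rangle+\sum_i\|\mathbf w_i\|_2\langle\mathbf g_i,\mathbf y_i\rangle.$$
The covariance of $Y$ minus that of $X$ is
$$\sum_i\big(\|\mathbf y_i\|_2\|\mathbf y_i'\|_2-\langle\mathbf y_i,\mathbf y_i'\rangle\big)\big(\|\mathbf w_i\|_2\|\mathbf w_i'\|_2-\langle\mathbf w_i,\mathbf w_i'\rangle\big).$$
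This is nonnegative and vanishes when $\mathbf y=\mathbf y'$. By the Cauchy–Schwarz inequality,
$$\Big|\max_{\mathbf w}Y_{\mathbf y,\mathbf w}-\sqrt r\,\|\mathbf{Ry}\|_2\Big|\le\max_i|\omega_i|,$$
$$\Big|\max_{\mathbf w}X_{\mathbf y,\mathbf w}-\sqrt r\,\|\mathbf y\|_2\Big|\le\max_i\big|\|\mathbf f_i\|_2-\sqrt r\big|+Z.$$
By Gaussian concentration, both maxima over $i$ have expectation $O(\sqrt{\log(2m)})$.

Let $D=\max_{\mathbf y\in\mathcal T}\big|\|\mathbf{Ry}\|_2-\|\mathbf y\|_2\big|$. Since $\mathbf 0\in\mathcal T$, this is at most the maximum minus the minimum of $\|\mathbf{Ry}\|_2-\|\mathbf y\|_2$. Lemma 7 with $\psi(\mathbf y)=\sqrt r\|\mathbf y\|_2$, followed by Lemma 6, gives
$$\mathbb ED\le C\sqrt{\frac{m\log(2m)+\mu_{\mathbf U}^2S\log p}{n}}\le\frac\delta{10}$$
if the constant in (14) is large enough.

The variable $D$ is an $r^{-1/2}$-Lipschitz function of the Gaussian entries, so $D\le\delta/5$ with probability at least $1-\exp(-c\delta^2r)$. For any $S$-sparse unit vector $\mathbf x$, both the real and imaginary parts of $\mathbf{Ux}$ lie in $\mathcal T$. As $\mathbf R$ is real, on this event $\big|\|\mathbf{RUx}\|_2-1\big|\le\sqrt2D\le\delta/3$, which gives the RIP. ∎

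*Theorem 5:* Fix $\epsilon,\delta\in(0,1)$, and let $p\to\infty$ through powers of two with $2\le S\le p^{1-\epsilon}$.

1. If $k\le(p/S)^{1-\epsilon}$, then $n^*(p,S,k)=\Theta(S\log S\log p)$.
2. If $k=\Omega(p/S)$, then $n^*(p,S,k)=\Theta(S\log p)$.
3. If $S\ge p^\epsilon$, then $n^*(p,S,k)=O(S\log p)$ if and only if $k=\Omega(p/S)$.

*Proof:* In the first case, $\log(p/(kS))\ge\epsilon^2\log p$, so (2) matches Theorem 3. In the second, round $k$ down to a power of two. Then $m=O(S)$, and (2) matches Theorem 4. For the third statement, (2) gives
$$n^*\ge c_{\epsilon,\delta}\,\epsilon\,S\log p\,\log\big(2+p/(kS)\big).$$
This is $O(S\log p)$ only if $p/(kS)$ is bounded. The converse is the second statement. ∎

Theorem 5 has a simple architectural meaning. The ratio $nk/p$ is the average number of windows open at once, and it is at most $1$ in the model of [1]. For $p^\epsilon\le S\le p^{1-\epsilon}$, attaining the Gaussian rate for every maximally incoherent transform requires this ratio to be $\Omega(\log p)$. Theorem 4 attains the rate with $O(\log p)$ parallel mixers.

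## IV. DISCUSSION

For $p$ a power of two and $2\le S\le p^{1-\epsilon}$, Corollary 1 limits every improvement of [1, Theorem 1] that continues to hold for all incoherent $\mathbf U$. Neither a sharper proof nor an optimized design can go below (2) or (3). With windows of length at most $(p/S)^{1-\epsilon}$, the best mixing scheme saves only a constant factor over plain random subsampling in the worst case.

The results have some limitations. The Hadamard matrix is obtained by the probabilistic method, depends on $(p,S,k,\epsilon)$, and comes with poor constants. We make no corresponding claim for the Fourier or Walsh matrix, or for the channel estimation matrix of [1]. As in [1, Theorem 1], the sensing matrix is normalized by a scalar rather than column by column. We also do not prove a matching upper bound throughout the range between the first two cases of Theorem 5.

The closest earlier lower bound is that of Błasiok et al. [7], from which we take the subspace test vectors and the idea of counting their overlaps. That bound, like the Fourier bound of Bandeira, Lewis, and Mixon [18], concerns randomly chosen rows without mixing. The argument of [7] finds a signal that the samples miss, and so does Lemma 1. The main contribution here is Lemmas 3 and 4, which apply even when every row is observed and all weights are optimized. Their combination of containers with a union bound follows the pattern of Nenadov and Steger's proof of the random Ramsey theorem [12].

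The closest earlier result to Theorem 4 is due to Eftekhari, Yap, Rozell, and Wakin [15]. Using the chaos bound of [16], they obtain $O(S\log^2S\log^2p)$ rows for the same ensemble at fixed coherence and distortion. Theorem 4 reduces this to $O(S\log p)$ when $m=O(S)$. A blockwise form of Gordon's comparison appears in [14], and the use of relative entropy to control a data-dependent selection in Lemma 6 is in the spirit of [21]. Finally, Nelson, Price, and Wootters [17] mix rows drawn from random locations. Their mixing matrices have sparse rows but long memory, so they avoid the short-memory obstruction proved here.

## APPENDIX

### A. Proof of Lemma 1

Put $\rho=\lambda/h\le1$ and $u=\lambda2^s/4$, which is an integer. Let $Y\subset\Gamma$ contain each point independently with probability $1-2^{-\rho}$. Let $I_V$ be the indicator of $V\cap Y=\emptyset$. Janson's inequality [19, Theorem 2.18] states that
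$$\Pr\Big(\sum_VI_V=0\Big)\le\exp\Bigg(-\frac{\big(\sum_V\mathbb EI_V\big)^2}{\sum_{V\cap V'\ne\emptyset}\mathbb EI_VI_{V'}}\Bigg),$$
where the denominator runs over ordered pairs, including $V=V'$. The right side equals $\exp(-1/B)$, where
$$B=\mathbb E\big[2^{\rho|V\cap V'|}\,\mathbf 1\{V\cap V'\ne\emptyset\}\big]$$
for independent uniform flats $V,V'$.

A nonempty intersection has dimension $t-j$ for some $0\le j\le\min\{s,t\}$. The flat $V$ has at most $4\cdot2^{j(t-j+1)}$ affine subspaces of that dimension. By (8), each lies in $V'$ with probability at most $2^{-s(t-j+1)}$. Therefore
$$B\le4\sum_{j=0}^{\min\{s,t\}}2^{\lambda2^{-j}-(s-j)(t-j+1)}.\tag{15}$$

Write $s'=s-j$ and $t'=t-j$. We claim that $\lambda2^{-j}\le s't'+t'+1$. If $t'=0$, this follows from $\lambda\le h$. If $t'\ge1$, then $\lambda\le st/8$ gives
$$\lambda2^{-j}\le\frac{s't'+j(s'+t')+j^2}{8\cdot2^j}\le\frac{s't'}8+\frac{s'+t'}{16}+1\le s't'+t'+1.$$
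Every exponent in (15) is thus at most $t-s+1$. There are at most $t+1\le h$ terms, so $B\le8h^22^{-s}$.

Next, $\mathbb E|Y|\ge\rho M/2=2u$, and $u\ge64t$. Chernoff's bound gives
$$\Pr(|Y|\ge u)\ge1-\exp(-16t)\ge\exp(-h^{-2}).$$
Let $P_u$ be the probability that a uniform $u$-element set meets every flat. By monotonicity, $P_u\Pr(|Y|\ge u)\le\exp(-1/B)$, and so
$$P_u\le\exp\big(-2^s/(16h^2)\big).$$

Choose $\phi_1,\dots,\phi_q$ independently and uniformly. For a fixed $T$ with $|T|\le u$, the probability that every $\phi_\kappa(T)$ meets every flat is at most $P_u^q\le\exp(-M)$. A union bound over at most $2^M$ sets $T$ completes the proof. ∎

### B. Proof of Lemma 6

For $\mathbf a\in[0,\infty)^m$, define
$$Z_{\mathbf a}=\max_{\mathbf y\in\mathcal T}\ \max_{\pi,\,\varepsilon}\ \sum_{l=1}^ma_l\varepsilon_l\langle\mathbf g_{\pi(l)},\mathbf y_{\pi(l)}\rangle,$$
where $\pi$ ranges over permutations of $[m]$ and $\varepsilon$ over sign vectors. This quantity is monotone in $\mathbf a$ and invariant under rearrangement of $\mathbf a$. Its maximum over nonincreasing unit vectors $\mathbf a$ is $Z$.

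We first reduce to a small set of vectors $\mathbf a$. Let $J=\lfloor\log m\rfloor+1$. A nonincreasing unit vector satisfies $\sum_{j=0}^{J-1}2^ja_{2^j}^2\le2$, so the integers $n_j=\lceil J2^ja_{2^j}^2\rceil$ sum to at most $3J$. Define $\tilde a_l^2=n_j/(J2^j)$ for $2^j\le l<2^{j+1}$ and $l\le m$. Then $\tilde{\mathbf a}\ge\mathbf a$ and $\|\tilde{\mathbf a}\|_2^2\le3$, and there are at most $\binom{4J}J\le(2m)^4$ possibilities for $\tilde{\mathbf a}$. Each $Z_{\tilde{\mathbf a}}$ is $\sqrt3$-Lipschitz in $(\mathbf g_i)$. Gaussian concentration gives
$$\mathbb EZ\le\max_{\tilde{\mathbf a}}\mathbb EZ_{\tilde{\mathbf a}}+C\sqrt{\log(2m)}.\tag{16}$$
After rearranging, it remains to bound $\mathbb EZ_{\mathbf a}$ for a fixed nonincreasing $\mathbf a$ with $\|\mathbf a\|_2^2\le3$.

Choose maximizers $\mathbf y=\operatorname{Re}(\mathbf{Ux})$, $\pi$, and $\varepsilon$ measurably. Put $L_l=(\pi(l),\varepsilon_l)$ and $\mathbf X_l=\mathbf g_{\pi(l)}$. Let $\mathcal F_l$ be generated by $L_1,\mathbf X_1,\dots,L_{l-1},\mathbf X_{l-1},L_l$. Let $\nu_l$ be the conditional law of $\mathbf X_l$ given $\mathcal F_l$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$.

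The indices $\pi(l)$ are distinct. Hence, for any Borel set $E$, the probability that $(L_1,\dots,L_j)$ takes a given value and $(\mathbf X_1,\dots,\mathbf X_j)\in E$ is at most $\gamma^{\otimes j}(E)$. The law of $(L_l,\mathbf X_l)_{l\le j}$ therefore has density at most $(2m)^j$ with respect to independent uniform labels and independent Gaussian vectors. The chain rule for relative entropy, with the nonnegative label terms dropped, yields
$$\sum_{l\le j}\mathbb E\,\mathrm{KL}(\nu_l\,\|\,\gamma)\le j\ln(2m),\qquad j\in[m].\tag{17}$$

Talagrand's transportation inequality [20] couples any $\nu\ll\gamma$ with $\gamma$ at mean squared distance at most $2\,\mathrm{KL}(\nu\|\gamma)$. The coupling can be taken to be the Knothe–Rosenblatt map from $\nu$ to $\gamma$. Applying this map conditionally gives vectors $\mathbf X_l'$ such that $\mathbf X_l'$ is determined by $\mathcal F_l$ and $\mathbf X_l$, and has law $\gamma$ given $\mathcal F_l$. By (17),
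$$\sum_{l\le j}\mathbb E\|\mathbf X_l-\mathbf X_l'\|_2^2\le2j\ln(2m),\qquad j\in[m].$$
Since $a_l^2$ is nonincreasing, summation by parts gives
$$\mathbb E\sum_la_l^2\|\mathbf X_l-\mathbf X_l'\|_2^2\le6\ln(2m).\tag{18}$$

Let $\mathbf U_i$ be the $i$-th block of $k$ rows of $\mathbf U$, and set $\mathbf W=\sum_la_l\varepsilon_l\mathbf U_{\pi(l)}^{\mathsf T}\mathbf X_l'$. Using $\|\mathbf y\|_2\le1$ and $\|\mathbf x\|_1\le\sqrt S$, we obtain
$$Z_{\mathbf a}\le\Big(\sum_la_l^2\|\mathbf X_l-\mathbf X_l'\|_2^2\Big)^{1/2}+\sqrt S\,\|\mathbf W\|_\infty.\tag{19}$$

Every column of $\mathbf U_i$ has squared norm at most $\mu_{\mathbf U}^2/m$. The real and imaginary parts of each coordinate of $\mathbf W$ are thus sums of conditionally centered Gaussian increments, with conditional variances at most $a_l^2\mu_{\mathbf U}^2/m$. They are subgaussian with variance parameter $3\mu_{\mathbf U}^2/m$, so
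$$\mathbb E\|\mathbf W\|_\infty\le C\mu_{\mathbf U}\sqrt{(\log p)/m}.$$
Combining this with (16), (18), and (19) proves the lemma. ∎
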